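# A Short Convergence Proof for SPIDER-ADMM under a Range Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Huang, Chen and Huang (2019): SPIDER-ADMM finds an $\epsilon$-stationary point of a nonconvex, linearly constrained finite-sum problem with $O(n+\sqrt n\,\epsilon^{-1})$ component gradients. We keep their step size and penalty parameter, and need neither a Lyapunov function nor bounded gradients. We assume smooth losses, convex regularizers, objective terms that are bounded below, and a range condition on the constraint, which the original proof needs but does not state. Counterexamples show that the printed theorem is false without that condition, and that its initial term and its dependence on the number of blocks also need correction. The same argument, with a different constant, covers every constraint matrix of full row rank.

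## 1. Introduction

The alternating direction method of multipliers (ADMM) is a standard method for problems of the form

$$\min_{x,\,y_1,\dots,y_m}\ f(x)+\sum_{j=1}^m g_j(y_j)\quad\text{s.t.}\quad Ax+\sum_{j=1}^mB_jy_j=c,\tag{1}$$

where $f=\frac1n\sum_{i=1}^nf_i$ is smooth and possibly nonconvex, and each $g_j$ is proper, closed and convex.

Nonconvex analyses of ADMM weigh the primal decrease of the augmented Lagrangian against its increase in the dual step (Li & Pong, 2015; Hong et al., 2016; Gonçalves et al., 2017). Huang et al. (2019) combined this scheme with the SARAH/SPIDER gradient estimator (Nguyen et al., 2017; Fang et al., 2018). For $A$ of full column rank, their Theorem 1 asserts that the expected squared stationarity residual $D_k$ satisfies

$$\min_{1\le k\le K}D_k\le\frac{3\nu_{\max}(R_0-R^*)}{K\gamma}.\tag{2}$$

Here $\nu_{\max}$ and $\gamma$ are explicit, and $R^*$ is a lower bound for a Lyapunov sequence $(R_k)_{k\ge0}$ that stores the steps of the current epoch. Later analyses of stochastic ADMM also construct potential functions (Bian et al., 2020; Zeng et al., 2024; Jin et al., 2025). We show that no such construction is needed for (2).

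### Challenges and Contributions

The printed theorem cannot be proved verbatim, because it is false. We make three corrections to (2), and Section 4 shows that each is needed. Equation numbers attributed to Huang et al. refer to their supplementary material.

- **Range condition.** Their equation (10) recovers $z$ from $A^Tz$, which presupposes $z\in\operatorname{im}A$. We assume that $c$ and the columns of the $B_j$ lie in $\operatorname{im}A$. This excludes constraints $y=Ax$ with a tall $A$, which their argument does not cover either.
- **Initial term.** Their $R_0$ involves an undefined point $x_{-1}$. Our $R_0$ accounts for the mismatch $A^Tz_0-\nabla f(x_0)$. When the mismatch is zero, it equals their $R_0$ with $x_{-1}=x_0$.
- **Number of blocks.** One term of $\nu_{\max}$ must grow like $m^2$ rather than $m$. For $m\le3$ our constant is at most the printed one.

An intermediate inequality in their statement also needs a larger constant; see Remark 2. Our contributions are as follows.

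1. We prove the corrected bound for the *sum* of the residuals by measuring whole trajectories in one norm. The residuals are at most a constant times the steps, and the dual increase is itself one of these residuals. A single absorption then finishes the proof (Section 3.1).
2. We remove the column rank assumption without changing the algorithm's parameters (Section 3.2).

*Table 1. Comparison of the two proofs.*

| Step | Huang et al. (2019) | This paper |
|---|---|---|
| Dual increments | Separate lemma with epoch history | The feasibility residual |
| Descent | Lyapunov function with two memory terms | The augmented Lagrangian |
| Telescoping | Within epochs, then across epochs | Once |
| Lower bound | Bounded gradients and a pseudoinverse | A telescoping sum |

Several ingredients are borrowed, and all are proved below. The variance recursion is due to Nguyen et al. (2017) and Fang et al. (2018), and it is summed as in SpiderBoost (Wang et al., 2019). The one-step descent estimate and the residual identities are standard and appear in Huang et al. (2019). The closest deterministic work is Gonçalves et al. (2017), from which we take the range condition, the virtual initial step and the telescoping lower bound. Huang et al. also use that lower bound for their SVRG and SAGA methods.

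## 2. Preliminaries

This section fixes the stationarity measure, the assumptions and the algorithm. Write $y=(y_1,\dots,y_m)$, $g(y)=\sum_jg_j(y_j)$, $By=\sum_jB_jy_j$, and

$$\mathcal L_\rho(x,y,z)=f(x)+g(y)-\langle z,Ax+By-c\rangle+\frac\rho2\|Ax+By-c\|^2 .$$

**Definition 1.** An iterate $(x_k,y^k,z_k)$ is *$\epsilon$-stationary* if $D_k\le\epsilon$, where $r_k=Ax_k+By^k-c$ and

$$D_k=\mathbb E\Big[\|\nabla f(x_k)-A^Tz_k\|^2+\sum_{j=1}^m\operatorname{dist}\big(B_j^Tz_k,\partial g_j(y_j^k)\big)^2+\|r_k\|^2\Big].$$

This is the quantity $\mathbb E[\operatorname{dist}(0,\partial L)^2]$ of Huang et al.

**Assumption 1.** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** $F^*:=\inf f+\sum_j\inf g_j>-\infty$.

**Assumption 3.** $A\ne0$, and $\operatorname{im}A$ contains $c$ and the columns of every $B_j$.

The range condition is automatic when $A$ has full row rank. We use it only to know that $r_k\in\operatorname{im}A$.

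**Notations.** The matrices $G,H_1,\dots,H_m$ are positive definite.

- $\sigma$ and $\sigma^A_{\max}$ are the least positive and the largest eigenvalue of $A^TA$. Thus $\|A^Tt\|^2\ge\sigma\|t\|^2$ for $t\in\operatorname{im}A$.
- $\sigma^B_{\max}=\max_j\|B_j\|^2$, and $\sigma^H_{\min},\sigma^H_{\max}$ are the extreme eigenvalues over all the $H_j$.
- $\kappa$ is the condition number of $G$, and $\|x\|_G^2=x^TGx$.

> **Algorithm 1: SPIDER-ADMM (Huang et al., 2019).** Choose $x_0$, $z_0$ and $y^0\in\operatorname{dom}g$. For $k=0,1,\dots$:
>
> 1. If $q\mid k$, set $v_k=\nabla f(x_k)$. Otherwise draw a batch $\mathcal I_k$ of $b$ independent uniform indices and set
> $$v_k=v_{k-1}+\tfrac1b\textstyle\sum_{i\in\mathcal I_k}\big(\nabla f_i(x_k)-\nabla f_i(x_{k-1})\big).$$
> 2. For $j=1,\dots,m$, let $y_j^{k+1}$ minimize $\mathcal L_\rho\big(x_k,(y^{k+1}_{<j},y_j,y^k_{>j}),z_k\big)+\frac12\|y_j-y_j^k\|_{H_j}^2$.
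> 3. Let $x_{k+1}$ minimize the model obtained from $\mathcal L_\rho(x,y^{k+1},z_k)$ by replacing $f(x)$ with $f(x_k)+\langle v_k,x-x_k\rangle+\frac1{2\eta}\|x-x_k\|_G^2$.
> 4. Set $z_{k+1}=z_k-\rho r_{k+1}$.
>
> After $K$ iterations, output one of the iterates $1,\dots,K$ uniformly at random.

We use the original parameters throughout:

$$b=q,\qquad\eta=\frac{2\alpha\sigma_{\min}(G)}{3L},\qquad\rho=\frac{\sqrt{170}\,\kappa L}{\sigma\alpha},\qquad0<\alpha\le1.\tag{3}$$

With $M=G/\eta$ and $\lambda=\|M\|=3\kappa L/(2\alpha)$, they give

$$M\succeq\tfrac{3L}{2\alpha}I\succeq\tfrac{3L}2I,\qquad(\rho\sigma)^2\ge72\lambda^2.\tag{4}$$

The constants in our bound are

$$\nu_1=m\Big(\rho^2\sigma^B_{\max}\sigma^A_{\max}+\tfrac{m-1}2\rho^2(\sigma^B_{\max})^2+(\sigma^H_{\max})^2\Big),\qquad\nu_2=3(L^2+\lambda^2),\qquad\nu_3=\frac{18L^2+3\lambda^2}{\sigma\rho^2}.$$

These are the constants of Huang et al., except that they have $1$ in place of $\frac{m-1}2$. Put $\nu=\nu_1+\nu_2+\nu_3$ and $\nu_{\max}=\max_i\nu_i$.

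## 3. Theoretical Analysis

We now analyze Algorithm 1 under Assumptions 1–3 and (3). Let

$$d_k=x_{k+1}-x_k,\qquad u^k=y^{k+1}-y^k,\qquad e_k=v_k-\nabla f(x_k),\qquad\mathcal L^k=\mathcal L_\rho(x_k,y^k,z_k).$$

After substituting step 4, the optimality conditions of steps 3 and 2 read

$$A^Tz_{k+1}=v_k+Md_k,\tag{5}$$

$$w_j^k:=\rho B_j^T\Big(Ad_k+\sum_{i>j}B_iu_i^k\Big)-H_ju_j^k\ \in\ \partial g_j(y_j^{k+1})-B_j^Tz_{k+1}.\tag{6}$$

Set $v_{-1}=v_0$ and $d_{-1}=M^{-1}(A^Tz_0-\nabla f(x_0))$, so that (5) also holds for $k=-1$. Define

$$N=M+\tfrac\rho2A^TA,\qquad R_0=\mathcal L^0+\|d_{-1}\|_N^2,\qquad a_k=\mathbb E\|d_k\|^2.$$

For a horizon $K\ge1$, define a norm $[\![\cdot]\!]$ on random sequences, and two totals, by

$$[\![s_k]\!]^2=\sum_{k=0}^{K-1}\mathbb E\|s_k\|^2,\qquad X^2=\sum_{k=-1}^{K-1}a_k,\qquad Y=[\![u^k]\!].$$

Both $[\![d_k]\!]$ and $[\![d_{k-1}]\!]$ are at most $X$. Each iterate takes finitely many values, so all expectations are finite.

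### 3.1. Convergence Analysis for Full Column Rank

We start with three lemmas, none of which uses a rank assumption.

**Lemma 1.** $[\![e_k]\!]\le LX$ and $[\![v_k-v_{k-1}]\!]\le\sqrt2LX$.

*Proof.* If $q\mid k$, then $e_k=0$. Otherwise, given the past, $e_k-e_{k-1}$ is an average of $q$ independent centered vectors, each with second moment at most $L^2\|d_{k-1}\|^2$. Hence

$$\mathbb E\|e_k\|^2\le\frac{L^2}q\sum_{i=q\lfloor k/q\rfloor}^{k-1}a_i.\tag{7}$$

Each $a_i$ occurs for fewer than $q$ values of $k$, which gives the first bound.

If $q\nmid k$, then $\|v_k-v_{k-1}\|\le L\|d_{k-1}\|$. If $q\mid k$ and $k>0$, then $v_k-v_{k-1}=\nabla f(x_k)-\nabla f(x_{k-1})-e_{k-1}$ has second moment at most $2L^2a_{k-1}+\frac{2L^2}q\sum_{i=k-q}^{k-2}a_i$. So $a_i$ receives total weight at most $2L^2$ if $q\mid i+1$. Otherwise $q\ge2$, and its weight is at most $(1+2/q)L^2\le2L^2$. ∎

**Lemma 2.** $\rho[\![r_{k+1}]\!]^2\le\frac{\rho\sigma}8X^2$ and $\sum_{k=1}^KD_k\le\nu\big(\frac32X^2+Y^2\big)$.

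*Proof.* By (5) and step 4,

$$\begin{aligned}\nabla f(x_{k+1})-A^Tz_{k+1}&=\big(\nabla f(x_{k+1})-\nabla f(x_k)\big)-e_k-Md_k,\\-\rho A^Tr_{k+1}&=(v_k-v_{k-1})+Md_k-Md_{k-1}.\end{aligned}\tag{8}$$

Since $r_{k+1}\in\operatorname{im}A$, the triangle inequality and Lemma 1 give

$$[\![\nabla f(x_{k+1})-A^Tz_{k+1}]\!]\le(2L+\lambda)X,\qquad\rho\sqrt\sigma\,[\![r_{k+1}]\!]\le(\sqrt2L+2\lambda)X.$$

The first claim follows from $\sqrt2L+2\lambda\le3\lambda$ and (4).

We have $(2L+\lambda)^2\le\frac92(L^2+\lambda^2)$ because $\lambda\ge L$, and $(\sqrt2L+2\lambda)^2\le18L^2+\frac92\lambda^2$. So these two residuals contribute at most $\frac32(\nu_2+\nu_3)X^2$ to $\sum_kD_k$. For the others, Cauchy–Schwarz in (6) gives

$$\|w_j^k\|^2\le\Big(\rho^2\sigma^B_{\max}\sigma^A_{\max}+(m-j)\rho^2(\sigma^B_{\max})^2+(\sigma^H_{\max})^2\Big)\big(\|d_k\|^2+\|u^k\|^2\big).\tag{9}$$

Summed over $j$ and $k$, they contribute at most $\nu_1(X^2+Y^2)$. ∎

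**Lemma 3.** We have $\limsup_k\mathbb E\mathcal L^k\ge F^*$, and

$$\sum_{k=-1}^{K-1}\mathbb E\|d_k\|_N^2+\sigma^H_{\min}Y^2\le R_0-\mathbb E\mathcal L^K+\frac L2X^2+\sum_{k=0}^{K-1}\mathbb E|\langle e_k,d_k\rangle|+\rho[\![r_{k+1}]\!]^2.\tag{10}$$

*Proof.* For $k\ge1$ we have $z_{k-1}=z_k+\rho r_k$, so

$$\mathcal L^k\ge F^*-\langle z_k,r_k\rangle\ge F^*+\frac{\|z_k\|^2-\|z_{k-1}\|^2}{2\rho}.$$

The average of $\mathcal L^1,\dots,\mathcal L^K$ is therefore at least $F^*-\|z_0\|^2/(2\rho K)$. This proves the first claim.

For (10), follow $\mathcal L_\rho$ through one iteration.

- In step 2, strong convexity shows that the $j$th objective drops by at least $\frac12\|u_j^k\|^2_{H_j}$. Its proximal term grows by $\frac12\|u_j^k\|^2_{H_j}$, so $\mathcal L_\rho$ drops by at least $\|u_j^k\|_{H_j}^2$.
- In step 3, the model is a quadratic with Hessian $M+\rho A^TA$, so it drops by $\frac12\|d_k\|^2_{M+\rho A^TA}$. It equals $\mathcal L_\rho$ at $x_k$. At $x_{k+1}$, smoothness shows that $\mathcal L_\rho$ minus the model is at most $\frac L2\|d_k\|^2-\langle e_k,d_k\rangle-\frac12\|d_k\|_M^2$.
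- Step 4 raises $\mathcal L_\rho$ by $\rho\|r_{k+1}\|^2$.

Adding these gives

$$\|d_k\|_N^2+\sigma^H_{\min}\|u^k\|^2\le\mathcal L^k-\mathcal L^{k+1}+\tfrac L2\|d_k\|^2-\langle e_k,d_k\rangle+\rho\|r_{k+1}\|^2.$$

Sum over $0\le k<K$, take expectations, and add $\|d_{-1}\|_N^2$ to both sides. ∎

For comparison only, the Lyapunov sequence of Huang et al. is, for $k\ge1$ and $\tau_k=q(\lceil k/q\rceil-1)$,

$$R_k=\mathcal L^k+\frac{9L^2+3\lambda^2}{\rho\sigma}\|d_{k-1}\|^2+\frac{2L^2}{\rho\sigma b}\sum_{i=\tau_k}^{k-1}a_i.\tag{11}$$

**Theorem 1.** *Let Assumptions 1–3 hold, let $A$ have full column rank, and run Algorithm 1 with the parameters (3). Put*

$$\chi=\frac{\sqrt{170}\,\kappa L}{4\alpha},\qquad\gamma=\min(\chi,\sigma^H_{\min}).$$

*Let $R^*$ be either $F^*$ or any lower bound of the sequence (11). Then for every $K\ge1$,*

$$\min_{1\le k\le K}D_k\le\frac1K\sum_{k=1}^KD_k\le\frac{\nu(R_0-R^*)}{K\gamma}\le\frac{3\nu_{\max}(R_0-R^*)}{K\gamma}.$$

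*In particular, if $K\ge3\nu_{\max}(R_0-R^*)/(\epsilon\gamma)$, then both the iterate minimizing $D_k$ and the random output are $\epsilon$-stationary.*

*Proof.* Full column rank and (4) give $N\succeq(\frac{3L}2+\frac{\rho\sigma}2)I$. By Cauchy–Schwarz and Lemmas 1 and 2, the last three terms of (10) total at most $(\frac L2+L+\frac{\rho\sigma}8)X^2$. Since $\frac38\rho\sigma=\frac32\chi$, we obtain

$$\gamma\big(\tfrac32X^2+Y^2\big)\le R_0-\mathbb E\mathcal L^K.\tag{12}$$

The left side is nondecreasing in $K$, so we may replace $\mathbb E\mathcal L^K$ by $\bar{\mathcal L}=\limsup_k\mathbb E\mathcal L^k\ge F^*$. It follows that $a_k\to0$, and hence $\mathbb ER_k-\mathbb E\mathcal L^k\to0$. Thus $\bar{\mathcal L}\ge R^*$ for either choice of $R^*$, and Lemma 2 completes the proof. ∎

**Remark 1.** The constants $\nu$ and $\gamma$ do not depend on $n$, $q$ or $K$. With $b=q=\lceil\sqrt n\rceil$, a run of $K$ iterations uses at most $n\lceil K/q\rceil+2bK\le n+3qK$ component gradients. Taking $R^*=F^*$ gives the complexity $O(n+\sqrt n\,\epsilon^{-1})$.

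**Remark 2.** Huang et al. pass through the auxiliary quantity

$$\theta_k=a_k+a_{k-1}+s_k+\mathbb E\|u^k\|^2,\qquad s_k=\frac1q\sum_{i=\tau_k}^ka_i\quad(\tau_0:=0),$$

and select an index by minimizing it. This rule is also covered.

By (7), $\mathbb E\|e_k\|^2\le L^2s_k$ and $\mathbb E\|v_k-v_{k-1}\|^2\le2L^2(a_{k-1}+s_k)$. Squaring the three-term sums in (8) and using (9) gives $D_{k+1}\le\nu\theta_k$. Each $a_i$ occurs in at most $q+1$ of the $s_k$, so

$$\sum_{k=0}^{K-1}\theta_k\le4X^2+Y^2\le\frac{3(R_0-R^*)}\gamma.$$

Hence $k^*=\arg\min_{0\le k<K}\theta_k$ satisfies $D_{k^*+1}\le3\nu(R_0-R^*)/(K\gamma)$. For this rule we obtain $\nu\le3\nu_{\max}$ where they print $\nu_{\max}$. Their derivation omits to add the blocks of the residual, and their intermediate inequality fails with $\nu_{\max}$ (Example 4).

### 3.2. Convergence Analysis for Arbitrary Rank

This subsection is not needed for Theorem 1. Huang et al. also allow full row rank, but their penalty parameter divides by the least eigenvalue of $A^TA$, which is zero for a wide matrix. With the least *positive* eigenvalue $\sigma$, their parameters still work.

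**Theorem 2.** *Let Assumptions 1–3 and (3) hold, with $A$ of any rank. Then the conclusions of Theorem 1 hold with $\chi=2L/(25\alpha)$.*

*Proof.* We estimate the last two terms of (10) more sharply. Let $i$ and $k$ range over one epoch, that is, over at most $q$ consecutive indices starting at a multiple of $q$. By (7) and Cauchy–Schwarz, as in Opial's (1960) inequality,

$$\sum_k\mathbb E|\langle e_k,d_k\rangle|\le\frac L{\sqrt q}\sum_k\Big(a_k\sum_{i<k}a_i\Big)^{1/2}\le L\Big(\sum_k\sum_{i<k}a_ia_k\Big)^{1/2}\le\frac L{\sqrt2}\sum_ka_k.$$

So the inner products in (10) total at most $LX^2/\sqrt2$.

Let $W$ be the pseudoinverse of $AM^{-1}A^T$. Then $WAM^{-1}A^T$ is the identity on $\operatorname{im}A$, and

$$\|W\|\le\lambda/\sigma,\qquad\|WAM^{-1}\|^2\le\|W\|\,\|M^{-1}\|\le\kappa/\sigma.$$

Multiply the second line of (8) by $WAM^{-1}$, and put $Z^2=\sum_{k=-1}^{K-1}\mathbb E\|Ad_k\|^2$. Lemma 1 gives

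$$\rho[\![r_{k+1}]\!]\le\sqrt{2\kappa/\sigma}\,LX+2\lambda Z/\sigma.$$

By $(s+t)^2\le\frac98s^2+9t^2$, (3) and (4),

$$\rho[\![r_{k+1}]\!]^2\le\frac{9L}{4\sqrt{170}}X^2+\frac\rho2Z^2.$$

The left side of (10) is at least $\frac{3L}{2\alpha}X^2+\frac\rho2Z^2+\sigma^H_{\min}Y^2$, so the $Z^2$ terms cancel. Since $\frac12+\frac1{\sqrt2}+\frac9{4\sqrt{170}}<1.38$, the remaining coefficient of $X^2$ is at least $0.12L/\alpha=\frac32\chi$. This gives (12), and the proof ends as before. ∎

## 4. Counterexamples to the Printed Statement

This section justifies the corrections and plays no part in the proofs above. In every example,

$$n=1,\quad c=0,\quad G=I,\quad H_j=hI,\quad\alpha=\sigma=1,\quad L=1/\sqrt{170}.$$

Thus $v_k=\nabla f(x_k)$, $\rho=1$ and $\lambda=3L/2$.

We take $f(x)=\phi(|x|)$, where $\phi(0)=0$, $\phi'(s)=\ell\min\{s,(2T-s)_+\}$, $|\ell|\le L$, and $T$ is a large constant. Then $f$ is $L$-smooth, $f$ and $\nabla f$ are bounded, and $\nabla f(x)=\ell x$ for $|x|\le T$. Each example satisfies all the assumptions of Huang et al.

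In Examples 1 and 3 we identify $\mathbb R^2$ with $\mathbb C$ and seek orbits $(x_k,y^k,z_k)=\zeta^k(1,y,z)$. Put $\omega=1-1/\zeta$ and $\psi=\ell(1-\omega)+\lambda\omega$. By (5), (6) and step 4, such a sequence is a run of the algorithm while $|x_k|\le T$, provided that each $\nabla g_j$ is a scalar multiple of the identity and

$$A^Tz=\psi,\qquad\nabla g_j(y_j)=B_j^T\Big(z+\omega A+\omega\sum_{i>j}B_iy_i\Big)-h\omega y_j,\qquad\omega z=-(A+By).\tag{13}$$

In Examples 2 and 3 we have $A=1$ and $f,g\ge0$. Then (5) and (11) give, for $k\ge1$,

$$R_k\ge-\tfrac12|z_k|^2+3\lambda^2|d_{k-1}|^2\ge-\sup|\nabla f|^2.\tag{14}$$

**Example 1 (full column rank is not enough).** Let $m=1$, $g=0$ and $\ell=-L$. Let $A,B\in\mathbb R^2$ be unit vectors with $A^TB=t\in(0,1)$. The origin is the only feasible point, and it is stationary with multiplier $0$. For $\omega\ne0$, eliminating $y$ and $z$ reduces (13) to

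$$(1+\omega\psi)(1+h\omega^2)=t^2(1-\omega^2).$$

Take $\xi=1/\zeta$ on the unit circle, and put $\tau=|1-\xi|^2$, $\beta=L-(L+\lambda)\tau$ and $s=h\tau$. Then $\omega^2=-\tau\xi$, and the equation becomes

$$(1-L+\beta\xi)(1-s\xi)=t^2(1+\tau\xi).$$

Because $\xi^2=(2-\tau)\xi-1$, it holds when

$$s=\frac{\beta-(1-L)\tau}{1-L+2\beta},\qquad t^2=1-L+\beta s.$$

As $\tau\to0$, we have $s\to L/(1+L)$ and $t^2\to1/(1+L)$. A small $\tau>0$ therefore gives admissible $h$ and $t$. On this orbit $\|r_k\|=\|A+By\|$ is a positive constant, so $\min_{k\le K}D_k$ does not tend to zero.

**Example 2 (the initial term).** Let $m=1$, $A=1$, $B=0$, $f=g=0$ and $x_0=z_0=1$. Then $x_1=1$, $z_1=0$ and $D_1=1$. The convention $x_{-1}=x_0$ gives $R_0=-\frac12$, and by (14) we may take $R^*=R_0$. For $K=1$, the bound (2) would then read $1\le0$.

**Example 3 (the number of blocks).** This example is inspired by the slow modes of cyclic coordinate descent (Sun & Ye, 2016). Let $A=B_j=h=1$, $g_j=\frac12|\cdot|^2$ and $\ell=L$. With $\vartheta=(1+2\omega)/(1+\omega)$, the system (13) becomes

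$$z=\psi,\qquad y_j=\frac{\psi+\omega}{1+\omega}\,\vartheta^{m-j},\qquad\vartheta^m=\Psi:=\frac{\psi(1-\omega^2)}{\psi+\omega}.$$

Near $\omega=0$, the analytic function $\log\vartheta/(2\pi\mathrm i+\log\Psi)$ equals $\omega/(2\pi\mathrm i)+O(\omega^2)$. For large $m$ it therefore takes the value $1/m$ at some $\omega=2\pi\mathrm i/m+O(m^{-2})$, which solves the last equation. Then, uniformly in $j$,

$$|\zeta|=1+O(m^{-2}),\qquad z=L+O(1/m),\qquad y_j=Le^{-2\pi\mathrm ij/m}+O(1/m).$$

For $k\le K=m^2$, the numbers $|x_k|$ are bounded independently of $m$, and

$$D_k\ge|\zeta|^{2k}\sum_j|y_j-z|^2=\Omega(m).$$

On the other hand $\gamma\ge\frac14$, and (14) allows $R_0-R^*=O(m)$. The printed constant $\nu_{\max}=3m$ would make the right side of (2) $O(1)$. So the order $m^2$ in our $\nu_1$ is necessary.

**Example 4 (the intermediate inequality).** Let $m=1$, $A=1$, $B=\sqrt{20}\,L$, $h=L$, $g=0$, $\ell=-L$ and $q=10$. Start from $x_0=1$ and $z_0=-L$, and choose $y^0$ so that $r_0=z_0$. Then $d_{-1}=0$, $u^0=0$ and $d_0=L/(1+\lambda)$. By (6) and (8),

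$$D_1=\big((L+\lambda)^2+B^2+\lambda^2\big)d_0^2=28.5L^2d_0^2.$$

This exceeds $\nu_{\max}\theta_0=24.75\cdot1.1\,L^2d_0^2$. So the inequality $\min_{1\le k\le K}D_k\le\frac{\nu_{\max}}K\sum_{k<K}\theta_k$ fails at $K=1$.

## 5. Conclusion

Under Assumptions 1–3, the $O(1/K)$ rate of SPIDER-ADMM follows from the SPIDER variance recursion, triangle inequalities for whole trajectories, and one telescoping of the augmented Lagrangian. The original step size and penalty parameter suffice, and bounded gradients are unnecessary. Full column rank cannot replace the range condition.
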